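# How Often Does a State Need Lookahead?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive lookahead policy iteration spends its planning budget on the states that slow down convergence. We ask how many times a single state can play this role during a run, and show that the answer is bounded independently of the number of states $S$. With $A$ actions and a fixed discount $\gamma$, a state fails the test for contraction by $\gamma^h$ at most $O(A^h)$ times along any geometrically converging run, and this is tight. We then study the rule that improves only the state with the largest $\ell$-step estimate of its error. Outside countably many discounts, its worst-case number of iterations is $\Theta(SA\min\{S,A^k\})$, where $k$ is the largest integer with $\gamma^k+\gamma^\ell\ge1$. The case $\ell=1$ is the simplex method with Dantzig's rule. For fixed $\gamma$ and $A$ it therefore takes $O(S)$ pivots, improving the $O(S^2)$ bound of Scherrer.

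## 1 Introduction

Policy Iteration (PI) (Howard 1960) contracts the distance to the optimal value by a factor $\gamma$ per iteration. With $h$-step lookahead the factor becomes $\gamma^h$ (Efroni et al. 2018). Because the distance is a max-norm, only states whose error is comparable to the largest error affect the rate. Rosenberg et al. (2023) built two algorithms on this observation. Threshold-based Lookahead PI (TLPI) searches deeply in the states that fail a contraction test. Quantile-based Lookahead PI (QLPI) ranks the states by estimated error and spends a fixed budget at the top of the ranking.

Their guarantees are stated in terms of quantities observed along the run, such as the largest fraction of states that fail the test. This leaves open whether the savings are specific to chains and mazes. We count over time instead of over states: *how many times can the same state be a bottleneck?*

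The question also bears on a classical algorithm. QLPI with a budget of one state and a one-step error estimate is the simplex method with Dantzig's rule. Ye (2011) proved that this method is strongly polynomial for a fixed discount. Scherrer (2016) sharpened the bound to $O(S^2AH\log H)$ pivots, where $H=1/(1-\gamma)$. He conjectured that its dependence on the size of the MDP, the number of states times the total number of actions, is tight. To our knowledge this remains the best bound for a fixed discount.

Other work on Dantzig's rule lets the discount approach $1$. The rule is then polynomial on deterministic MDPs (Post and Ye 2015), but not on general MDPs (Fearnley and Savani 2015; Disser and Mosis 2023) or deterministic games (Qiao and Yao 2026). Graur, Sidford, and Tu (2026) give faster exact solvers by other methods.

| Quantity, over a whole run | Previous bound | This paper |
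|---|---|---|
| Deep searches per state in a contracting run of TLPI | $O(SA)$ | $\Theta(\min\{A^h,SA\})$ |
| Extra backups per state to contract by $\kappa$ without $V^\star$, fixed $A$ | $O(S)$ | $O(1)$ |
| Iterations of unit-budget QLPI with an $\ell$-step estimate | – | $\Theta(SA\min\{S,A^k\})$ |
| Pivots of Dantzig's rule, fixed $A$ | $O(S^2)$ | $\Theta(S)$ |

*Table 1: Worst-case counts for fixed $\gamma,\kappa,\ell$. Here $h=\lfloor\log_\gamma\kappa\rfloor$ and $k=\lfloor\log_\gamma(1-\gamma^\ell)\rfloor$. The lower bound in the third row excludes countably many $\gamma$.*

We make three contributions (Table 1). First, we bound how often a state can be a bottleneck in any MDP, and deduce the worst-case number of deep searches of TLPI. Second, we obtain the contraction that TLPI aims for without knowledge of the optimal value, which Rosenberg et al. left open. The extra cost is a number of sweeps that does not depend on $S$. Third, we determine the worst-case iteration count of unit-budget QLPI, and hence of Dantzig's rule, jointly in $S$ and $A$.

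## 2 Preliminaries

An MDP has $S\ge2$ states, $A\ge2$ actions per state, rewards $r\in[0,1]$, transition kernel $P$ and discount $\gamma\in(0,1)$. Write $P_{s,a}f=\sum_{s'}P(s'|s,a)f(s')$ and $H=1/(1-\gamma)$. Policies are stationary and deterministic. The symbols $V^\pi,V^\star,T^\pi,T$ denote the usual values and Bellman operators. Monotonicity of $T^\pi$ gives

$$T^\pi[U]\ge U\quad\Longrightarrow\quad V^\pi\ge T^\pi[U].\tag{1}$$

The *gap* of an action is $\Delta(s,a)=V^\star(s)-r(s,a)-\gamma P_{s,a}V^\star\ge0$. Every state has an action of gap zero. Put $\Delta^\pi(s)=\Delta(s,\pi(s))$, and define the errors

$$e^\pi_j=V^\star-T^j[V^\pi],\qquad e^\pi=e_0^\pi,\qquad e_\infty^\pi=0,\qquad E^\pi=\|e^\pi\|_\infty .$$

They satisfy $e_0^\pi\ge e_1^\pi\ge\dots\ge0$ and $\|e^\pi_j\|_\infty\le\gamma^jE^\pi$, as well as

$$e^\pi=\Delta^\pi+\gamma P^\pi e^\pi,\qquad e_{j+1}^\pi(s)=\min_a\big[\Delta(s,a)+\gamma P_{s,a}e_j^\pi\big].\tag{2}$$

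In particular,

$$\|\Delta^\pi\|_\infty\le E^\pi\le H\|\Delta^\pi\|_\infty.\tag{3}$$

A *$(j+1)$-step improvement* at $s$ selects a minimizer in (2), at cost $c(j+1)$. Every run stops at its first optimal policy. Constants in asymptotic notation depend only on $\gamma,\kappa,\ell$ unless stated otherwise.

### 2.1 TLPI and QLPI

Fix $\kappa\in(0,\gamma)$. A policy $\pi$ *flags* the state $s$ if

$$e_1^\pi(s)>\kappa E^\pi .$$

TLPI with the exact optimal value performs an improvement of depth $h^{(\kappa)}=\lceil\log_\gamma\kappa\rceil$ in flagged states, and of depth $1$ elsewhere.

A search of depth $d$ at a state contains a search of depth $d-1$ at each of its possible successors. In *TLPI with subtree reuse*, every state acts on the deepest search rooted at it in that iteration, including these subtrees. This needs no further search. Reuse of search byproducts was advocated by Efroni et al. (2019).

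QLPI orders the states by $\widetilde V^\star-V^\pi$, for an estimate $\widetilde V^\star$ of $V^\star$. We study the smallest budget, with an estimate computed by lookahead.

**Definition 2.1.** Let $\ell\in\{1,2,\dots,\infty\}$. The *score* of a state is its entry in
$$\sigma^\pi=T^\ell[V^\pi]-V^\pi=e_0^\pi-e_\ell^\pi .$$
In each iteration, $\mathrm{QLPI}_\ell$ performs a $1$-step improvement at one state of maximal score and leaves the other states unchanged.

Thus $\mathrm{QLPI}_\infty$ ranks by the true error. $\mathrm{QLPI}_1$ switches to an action of largest advantage in the whole MDP, which is Dantzig's rule.

## 3 Motivating Example

Rosenberg et al. bound the cost of a TLPI iteration by $S\big(c(1)+\theta^{(\kappa)}c(h^{(\kappa)})\big)$, where $\theta^{(\kappa)}$ is the largest fraction of states flagged in any iteration. This fraction need not be small.

**Example 3.1 (Star and chain).** Half of the states form their chain MDP, in which a reward of $1-\gamma$ must propagate backward from one end. The other half form a star. Its center has two self-loops, with rewards $0$ and $1$, and its other states move to the center.

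Suppose the center starts with the wrong loop. Then $E^\pi=H$, and $e_1^\pi=\gamma H$ throughout the star. The whole star is flagged, so $\theta^{(\kappa)}\ge1/2$. The bound above therefore charges $S/2$ deep searches to every iteration spent on the chain. Yet each state of the star is flagged exactly once.

To flag a state repeatedly, an MDP must keep supplying it with errors comparable to the current maximum. Discounting forces these errors to come from nearby actions. Each action has a fixed gap, which is comparable to the maximum only briefly. The next section makes this precise. It also covers dense transitions, where every action is nearby.

## 4 Scale-Based Analysis of Adaptive Lookahead

Our main tool concerns all policies of an MDP at once and does not refer to any algorithm.

**Definition 4.1.** The *scale* of a non-optimal policy $\pi$ is $\lfloor\log_2E^\pi\rfloor$.

**Lemma 4.2 (Bottleneck lemma).**

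(a) The non-optimal policies occupy at most $S(A-1)(2+\log_2H)$ scales.

(b) Let $\mu$ be a distribution on states, let $\lambda\in(0,1]$, and let $k\ge0$ be an integer with $\gamma^{k+1}<\lambda$. The non-optimal policies with $\mu e^\pi\ge\lambda E^\pi$ occupy at most
$$\frac{3A^{k+1}}{\lambda-\gamma^{k+1}}$$
scales.

*Proof.* By (3), $E^\pi$ lies in $[\Delta,H\Delta]$ for one of at most $S(A-1)$ positive gaps $\Delta$. This proves (a).

For (b), take policies $\pi_1,\dots,\pi_N$ of distinct scales that satisfy the condition, and write $E_i=E^{\pi_i}$. Unrolling (2) for $k+1$ steps gives

$$\lambda-\gamma^{k+1}\le\sum_{j=0}^k\mu(P^{\pi_i})^j\,\frac{\Delta^{\pi_i}}{E_i}.$$

Let $\bar P$ be the kernel of uniformly random actions. Then $P^\pi\le A\bar P$ entrywise for every $\pi$. Summing over $i$,

$$N(\lambda-\gamma^{k+1})\le\sum_{j=0}^kA^j\,\mu\bar P^jg,\qquad g=\sum_{i=1}^N\frac{\Delta^{\pi_i}}{E_i}.$$

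Fix a pair $(x,a)$ with gap $\Delta>0$. A policy $\pi_i$ that uses it has $E_i\ge\Delta$. Since the scales are distinct, this pair contributes at most $1+1+\frac12+\frac14+\dots=3$ to $g(x)$. Hence $g\le3(A-1)$, and the right-hand side is at most $3(A-1)\sum_{j\le k}A^j\le3A^{k+1}$. ∎

Part (a) restates the action-elimination argument of Ye (2011), Hansen, Miltersen, and Zwick (2013), and Scherrer (2016). Part (b) localizes it. Domination by uniformly random actions appears in Kearns, Mansour, and Ng (1999). Charging a sequence of policies to one dominating distribution is the idea behind coverability (Xie et al. 2023).

### 4.1 Threshold-Based Lookahead

**Theorem 4.3.** Let $0<\kappa<\gamma$ and $h=\lfloor\log_\gamma\kappa\rfloor$.

(a) Along any sequence of policies with $E^{\pi_{t+1}}\le\rho E^{\pi_t}$, where $0<\rho<1$, each state is flagged at most
$$\lceil\log_{1/\rho}2\rceil\cdot\min\Big\{\frac{3\gamma A^h}{\kappa-\gamma^{h+1}},\ S(A-1)(2+\log_2H)\Big\}$$
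times. The hypothesis holds for PI with any fixed depth ($\rho=\gamma$), for TLPI when $\kappa<1-\gamma$ ($\rho=H\kappa$), and for TLPI with subtree reuse for every $\kappa$ ($\rho=\kappa$).

(b) For all $A\ge2$ and $S\ge8h$, there are an MDP and an initial policy on which both versions of TLPI contract by $\kappa$, and at least $S/2$ states are each flagged $\Omega(\min\{A^h,SA\})$ times.

*Proof sketch.* If $s$ is flagged, the successor distribution of its optimal action carries error above $(\kappa/\gamma)E^\pi$, so Lemma 4.2 applies. For (b), many states feed into the root of a tree. The tree is repeatedly steered toward the leaf that will next carry the largest error. Appendix A.2 gives the details. ∎

Rosenberg et al. state that TLPI contracts by $\kappa$ in all cases. Their proof applies monotonicity of PI to a policy assembled from different depths. The fixed-depth theory does not cover this step, so we do not rely on it.

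By Theorem 4.3, a contracting run of $\tau$ iterations costs
$$\tau S\,c(1)+O(SA^h)\,c(h^{(\kappa)}).$$
The second term does not grow with $\tau$. Although the largest fraction of flagged states may be constant, the average fraction is $O(A^h/\tau)$ in every MDP.

### 4.2 Lookahead Without the Optimal Value

The flagging test uses $V^\star$. The same accounting applies to a test on Bellman residuals, which are observable. The inner loop below is a thresholded form of prioritized sweeping (Moore and Atkeson 1993). What is new is the bound on its cost over a whole run.

**Algorithm 1 (one iteration, with parameter $\kappa\in(0,1)$).**

1. Set $U\gets V^{\pi_t}$ and $\delta\gets(1-\gamma)\kappa\|T[U]-U\|_\infty$.
2. While some $s$ has $T[U](s)-U(s)>\delta$, perform the backup $U(s)\gets T[U](s)$.
3. Let $\pi_{t+1}$ be greedy with respect to $U$.

**Theorem 4.4.** Algorithm 1 satisfies $V^{\pi_{t+1}}\ge V^{\pi_t}$ and $E^{\pi_{t+1}}\le\kappa E^{\pi_t}$. Over the entire run, each state is backed up $O(A^{L+1})$ times, where $L=\lceil\log_\gamma((1-\gamma)^2\kappa)\rceil$.

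The proof is in Appendix A.3. A backup at $s$ changes $r(x,a)+\gamma P_{x,a}U$ only when $P(s|x,a)>0$, so the residuals can be maintained incrementally. For fixed $\gamma,\kappa,A$, all executions of step 2 together thus cost as much as a constant number of sweeps over $P$. The remaining work per iteration is that of ordinary PI.

### 4.3 Quantile-Based Lookahead

With an imperfect estimate, the top-ranked state need not have the largest error. The next definition measures how far from the source of that error it can lie.

**Definition 4.5.** The *ranking radius* is $k=k(\gamma,\ell)=\max\{j\ge0:\gamma^j+\gamma^\ell\ge1\}$, where $j$ ranges over the integers and $\gamma^\infty=0$.

**Theorem 4.6.** Fix $\gamma$ and $\ell$.

(a) On every MDP, with any initial policy and any tie-breaking, $\mathrm{QLPI}_\ell$ selects each state $O(A\min\{S,A^k\})$ times.

(b) If $k=0$ or $\gamma^k+\gamma^\ell>1$, then for all $S,A\ge2$ there are an MDP and an initial policy on which $\mathrm{QLPI}_\ell$ takes $\Omega(SA\min\{S,A^k\})$ iterations.

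*Proof sketch.* The selected state has error at least $(1-\gamma^\ell)E^\pi$, and it can be selected only a bounded number of times per scale. Lemma 4.2 then gives (a).

For (b), trees route each of $\Omega(A^{k+1})$ successive errors to many states at distance $k$. The difficulty is that a routing node would normally be selected first and would switch away from the error. We give it only alternatives that reach the same error one step later, which keeps its score low. Appendix A.4 gives the details. ∎

Under the condition in (b), the worst-case price of not knowing $V^\star$ is a factor $\Theta(\min\{S,A^k\})$ in the number of iterations. It disappears when $\gamma+\gamma^\ell<1$, for instance when $\ell\ge H\ln H$.

**Corollary 4.7.** Fix a rational $\gamma\in(0,1)$, and let $k$ be the largest integer with $\gamma^k>1-\gamma$. The worst-case number of pivots of Dantzig's rule is
$$\Theta\big(SA\min\{S,A^k\}\big).$$

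For large $S$, this is $\Theta(SA)$ when $\gamma\le1/2$, then $\Theta(SA^2)$ up to $\gamma\approx0.618$, then $\Theta(SA^3)$ up to $\gamma\approx0.682$, and so on. Scherrer's conjecture allows unequal numbers of actions per state. With $A$ actions in every state, the conjectured order $S^2A$ is attained only when $A^k=\Omega(S)$. For every fixed $A$ it is too large by a factor $S$.

The exponent $k$ is about $H\ln H$. An exponent of this order is necessary even in the simplest MDPs.

**Theorem 4.8.** With two actions, Dantzig's rule takes at most $24H^4\,2^{H\ln H}S$ pivots. Conversely, let $D\ge1$ be an integer with $D<\frac12(H-1)\ln(H/3)$, and let $S\ge12\cdot2^D$. Then the rule takes at least $2^{D-1}S$ pivots on some deterministic two-action MDP.

The corollary and this theorem are proved in Appendices A.5 and A.6. If $H$ grows with $S$, the two-action worst case is $S^{1+o(1)}$ exactly when $H=o(\log S/\log\log S)$.

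## 5 Discussion

Adaptive lookahead assumes that few states need attention at a time. This can fail in a single iteration, but it holds on average over every sufficiently long contracting run, in every MDP. The number of times a state needs a search of depth $h$ is at most of order $A^h$, the size of a deterministic search tree of that depth.

Our bounds are asymptotic in $S$, and their constants are large when $\gamma$ is near $1$. Theorem 4.6 counts iterations, each of which also requires an evaluation and a ranking. The lower bounds use exponentially small reward differences.

Two questions remain. When $\gamma^k+\gamma^\ell=1$ and $k\ge1$, our bounds differ by at most a factor $A$, and we close this gap only for $\gamma=1/2$ and $\ell=1$. We also do not know whether deterministic MDPs attain the exact exponent in Theorem 4.6.

## A Proofs

### A.1 Dated MDPs

All three lower bounds use widely separated rewards, as do Hansen and Zwick (2010). Give each action a *date* in $\{0,1,2,\dots,\infty\}$ and the reward $1-\varepsilon^{\text{date}}$, where $\varepsilon^\infty=0$. Every state has an action of date $\infty$. Hence $V^\star\equiv H$, and the gap of an action is $\varepsilon^{\text{date}}$. There is a sink with a self-loop of date $\infty$. Actions that we do not specify have date $0$ and lead to the sink.

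Let $n\ge1$, and call an action *available* if its date is at least $n$. Suppose $\pi$ uses only available actions, and let $\chi(s,a)$ be the indicator of date exactly $n$. Define the *amplitudes* $u=u_0,u_1,\dots$ by

$$u=\chi^\pi+\gamma P^\pi u,\qquad u_{j+1}(s)=\min_{a\text{ available}}\big[\chi(s,a)+\gamma P_{s,a}u_j\big].\tag{4}$$

By (2) and induction on $j$, we have $\varepsilon^{-n}e_j^\pi\to u_j$ as $\varepsilon\to0$. After the same rescaling, the bracket in (2) tends to the bracket in (4) for available actions, and to infinity for the others.

Each proof below involves finitely many policies, dates and depths. We fix the transitions first and then take $\varepsilon$ small. Every strict comparison between amplitudes then holds for the true errors as well. In the lower bounds, "score" means $u-u_\ell$, with $u_\infty=0$.

### A.2 Proof of Theorem 4.3

**Bounding the number of flags.** Fix an action $a^\star$ of gap zero at $s$. If $\pi$ flags $s$, then (2) gives
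$$\kappa E^\pi<e_1^\pi(s)\le\gamma P_{s,a^\star}e^\pi .$$
Apply both parts of Lemma 4.2, with $\mu=P(\cdot|s,a^\star)$, $\lambda=\kappa/\gamma$ and $k=h-1$. A sequence contracting by $\rho$ has at most $\lceil\log_{1/\rho}2\rceil$ policies per scale. The bound follows.

**Verifying the contraction.** Let $d(s)$ be the depth used at $s$ in passing from $\pi$ to $\pi'$. Both versions of TLPI ensure $e^\pi_{d(s)}(s)\le\kappa E^\pi$. By (2), $\Delta^{\pi'}\le\kappa E^\pi$, so (3) gives $E^{\pi'}\le H\kappa E^\pi$.

With subtree reuse, or with a fixed depth, $d(y)\ge d(s)-1$ for every possible successor $y$ of $s$. Put $U(s)=T^{d(s)}[V^\pi](s)$. Then $U(y)\ge T^{d(s)-1}[V^\pi](y)$ for all such $y$, and so $T^{\pi'}[U]\ge U$. By (1), $V^{\pi'}\ge U$. This gives contraction by $\kappa$ with subtree reuse, and by $\gamma$ with a fixed depth.

**The lower-bound MDP.** Put
$$M=\min\{A^{h-1},\lfloor S/(4h)\rfloor\},\quad K=hM,\quad N=(A-1)K,\quad\eta=1/(KAH).$$

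There are $K$ *counters*. Action $a\in\{1,\dots,A\}$ of counter $i\in\{1,\dots,K\}$ has *index* $\nu=(a-1)K+i$. Its date is $\nu$ if $a<A$, and $\infty$ if $a=A$. It moves to a uniformly random counter with probability $\eta\nu$, and otherwise to the sink.

The counters $h,2h,\dots,Mh$ are the leaves of a tree. All leaves have depth $h-1$, and each node has at most $A$ children. An internal node has one deterministic action to each child. These actions have date $\infty$, except at the root, which we treat as follows.

If $h\ge2$, then $M\ge2$, and we give the root at least two children. Its action to a child with the fewest leaves has date $\infty$. Its other actions to children have date $N+1$, and we call the leaves below them *good*. If $h=1$, the root is the only leaf, and it is good. In both cases at least $M/2$ leaves are good.

Including the sink, this uses at most $2hM\le S/2$ states. Every other state is a *follower*, with one action of date $\infty$ leading to the root. Initially the counters use action $1$, and the other states use any specified action.

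**The counters ignore the depth.** We claim that at the start of iteration $n\le N$, each counter holds its first action of index at least $n$. The indices held are then $n,\dots,n+K-1$.

Let $\bar u_j$ be the mean of $u_j$ over the counters. By (4), $0<\bar u_j\le H$ for every finite $j$. For an action of index $\nu\ge n$, the bracket in (4) equals
$$\mathbf 1[\nu=n]+\gamma\eta\nu\bar u_j .$$
The second term is below $1$ and strictly increasing in $\nu$. At any depth, each counter therefore chooses its first index above $n$. This proves the claim.

It also follows that a counter holding an index $\nu>n$ has
$$u_j=\gamma\eta\nu\,\bar u_{\max(j-1,0)}.\tag{5}$$

**Steering the tree.** Let the date $n\le N$ belong to a leaf $z$. The preceding $h-1$ dates belong to counters outside the tree. In those iterations $z$ holds the smallest index among the leaves. By (5), it has the strictly smallest $u_j$ among the leaves, for every $j$.

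We show that after the $i$-th of these iterations, every ancestor of $z$ of height at most $i$ points toward $z$. Let $x$ be such an ancestor, of height $g$, and let $y$ be a child of $x$. By (4),
$$u_j(y)=\gamma^{g-1}u_{\max(j-g+1,0)}(z')$$
for some leaf $z'$ below $y$. For the child containing $z$, the induction hypothesis and the minimality of $z$ give $z'=z$. This child is thus the unique choice of $x$ at every depth.

**Counting the flags.** In iteration $n$, the root leads to $z$. We have $u(z)\ge1$, the other counters have amplitude below $1$, and all remaining states have amplitude at most $\gamma u(z)$. Hence $E^\pi=e^\pi(z)$.

For a follower $s$, we have $e_1^\pi(s)=\gamma e^\pi(\text{root})$. If $h=1$, this equals $\gamma E^\pi>\kappa E^\pi$. If $h\ge2$ and $z$ is good, it equals $\gamma\varepsilon^{N+1}+\gamma^hE^\pi>\kappa E^\pi$. Each follower is therefore flagged at least $(A-1)M/2$ times.

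Finally, the error in iteration $n\le N$ is of order $\varepsilon^n$. After iteration $N$, only the root can hold a suboptimal action. Its gap is $\varepsilon^{N+1}$, and the next iteration corrects it. For small $\varepsilon$ the run thus contracts by $\kappa$. ∎

### A.3 Proof of Theorem 4.4

Write $E=E^{\pi_t}$. Initially $V^{\pi_t}\le U\le T[U]\le V^\star$, and each backup preserves these inequalities. The initial residual $\|e_0^{\pi_t}-e_1^{\pi_t}\|_\infty$ lies between $(1-\gamma)E$ and $E$. With $\lambda=(1-\gamma)^2\kappa$, this gives
$$\lambda E\le\delta\le(1-\gamma)\kappa E .$$

A backup at $s$ raises $U(s)$ by more than $\lambda E$. There are thus at most $1/\lambda$ backups at $s$ per iteration, and none unless $e^{\pi_t}(s)\ge\lambda E$.

On exit, $\|V^\star-U\|_\infty\le H\delta\le\kappa E$. By (1), $V^{\pi_{t+1}}\ge U$. This proves both monotonicity and contraction.

Apply Lemma 4.2(b) with $\mu$ concentrated on $s$ and $k=L$, so that $\lambda-\gamma^{L+1}\ge\lambda/H$. The total number of backups at $s$ is at most $\lceil\log_{1/\kappa}2\rceil\cdot3HA^{L+1}/\lambda^2$. ∎

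### A.4 Proof of Theorem 4.6

Put $\lambda=1-\gamma^\ell$, so that $\gamma^{k+1}<\lambda\le\gamma^k$.

**Bounding the number of selections.** At a state of maximal error, the score is at least $\lambda E^\pi$. The selected state $s$ therefore satisfies
$$e^\pi(s)\ge\sigma^\pi(s)=\|\sigma^\pi\|_\infty\ge\lambda E^\pi .$$
Moreover,
$$\|T^\ell[V^\pi]-T[V^\pi]\|_\infty\le\gamma\|T^{\ell-1}[V^\pi]-V^\pi\|_\infty\le\gamma\|\sigma^\pi\|_\infty .$$
Hence $T[V^\pi](s)-V^\pi(s)\ge(1-\gamma)\|\sigma^\pi\|_\infty\ge\lambda E^\pi/H$.

By (1), no error increases, and the error at $s$ falls by at least $\lambda E^\pi/H$. At scale $i$, this error is below $2^{i+1}$ and falls by at least $\lambda2^i/H$ per selection. So $s$ is selected at most $2H/\lambda$ times per scale. By Lemma 4.2, it is selected at most

$$\frac{2H}{\lambda}\min\Big\{\frac{3A^{k+1}}{\lambda-\gamma^{k+1}},\ S(A-1)(2+\log_2H)\Big\}\tag{6}$$

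times. This proves (a). The bound (6) also holds with any larger integer in place of $k$.

**A linear lower bound.** Take $S-1$ states and the sink. Action $i\in\{1,\dots,A\}$ of a state stays there with probability $i/A$, and otherwise moves to the sink. The last action of each state has date $\infty$. The others receive the dates $1,\dots,(S-1)(A-1)$, increasing in $i$ within each state.

Suppose each state holds its first action of date at least $n$. Only the owner $v$ of date $n$ has positive amplitude, so it is selected. The one-step bracket in (4) is $u(v)$ for its current action, and $\gamma(i/A)u(v)$ for a later action $i$. Thus $v$ moves to its next action, and the run takes $(S-1)(A-1)$ iterations.

This proves (b) if $k=0$, $A\le k$, or $S<8k$, since $\min\{S,A^k\}$ is then bounded. Assume from now on that $k\ge1$, $A>k$, $S\ge8k$ and $\gamma^k>\lambda$. In particular, $\ell$ is finite.

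**States.** Put
$$B=\Big\lfloor\frac{A-1}{k}\Big\rfloor,\qquad m=\min\Big\{A,\Big\lfloor\frac S{4k}\Big\rfloor\Big\},\qquad M=\min\Big\{B^{k-1},\Big\lfloor\frac S{4km}\Big\rfloor\Big\}.$$
Then $B\ge A/(2k)$, $m\ge2$, $M\ge1$ and $mM=\Omega(\min\{S,A^k\})$.

Take $m$ ordered trees, indexed modulo $m$. Each has $M$ leaves, all at depth $k-1$, and at most $B$ children per node. Together they have at most $kmM\le S/4$ nodes. Apart from the sink, the remaining states are *followers*. There are at least $S/2$ of them.

**Actions.** The *targets* of a node $v$ are its children, its left siblings, and the left siblings of its ancestors. We list them from left to right. They have three properties:

- Every target precedes $v$ in post-order.
- Their leaf sets partition the leaves that precede $v$ in post-order.
- Their depths are nondecreasing along the list.

The action list of $v$ has one *move* per target, in this order. If $v$ is a leaf, $B+1$ *loops* follow. Every list has length at most $kB+1\le A$.

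Let $0<\eta<1/(2A)$. If the $i$-th action of $v$ is a move, it stays at $v$ with probability $\eta i$, and otherwise goes to its target. If it is a loop, it stays with probability $1-\eta(A-i)$, and otherwise goes to the sink. The staying probability strictly increases along each list.

A follower has $m$ actions, all of date $\infty$. Its action $b$ goes to the root of each tree other than $b-1$ and $b$ with probability $\eta/m$. With the remaining probability it goes to the root of tree $b$.

**Dates.** The final action of each list has date $\infty$. The others receive the dates $1,2,\dots$ in $mMB$ rounds, which serve the trees cyclically. A round proceeds as follows.

1. Date the first undated non-final loop of the tree, taking leaves from left to right.
2. If this was the $B$-th loop of a leaf $z$, date all non-final moves whose target has $z$ as its rightmost leaf. Take their owners in post-order.

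Dates increase along each list.

**The invariant.** At *stage $n$*, every tree node holds its first action of date at least $n$. Every follower holds action $b$, where tree $b$ contains the earliest loop of date at least $n$. We start at stage $1$.

We show that the run passes through the stages in order, up to the last loop of finite date. We also show that every follower switches at each stage whose date belongs to a loop.

Amplitudes are continuous in $\eta$, so strict comparisons between scores may be checked at $\eta=0$. The choice of action at a selected state is checked for $\eta>0$.

**Case 1: date $n$ is a loop of a leaf $z$ in tree $b$.** Set $\eta=0$, so that $u(z)=H$. Call a node of tree $b$ *live* if it is $z$ or follows $z$ in post-order. All other tree nodes cannot reach $z$, so their amplitudes vanish. For a live node $v$, let $i(v)$ be the depth of the lowest common ancestor of $v$ and $z$.

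Let $v\ne z$ be live. Exactly one target $w$ of $v$ contains $z$. Earlier moves of $v$ have dates below $n$, and the move to $w$ has a date above $n$. So $v$ holds the move to $w$. The parent of $w$ is the lowest common ancestor of $v$ and $z$, so $i(w)=i(v)+1$. Therefore
$$u(v)=H\gamma^{k-1-i(v)}\qquad\text{for every live }v.$$

Every later target $w'$ of $v$ lies to the right of $w$ and below the parent of $w$. It is thus live, with $i(w')=i(v)$. Loops stay in place. Hence $P_{v,a}u\ge u(v)$ for every available action $a$ of every tree node $v$. Induction in (4) gives $u_j\ge\gamma^ju$ on all tree nodes.

At $z$, all available actions are loops, and the final one has $\chi=0$. So $u_j(z)=\gamma^jH$. A follower can avoid tree $b$ entirely, so it has $u_\ell=0$. The scores are therefore:

| State | Score |
|---|---|
| Follower holding action $b$ | $\gamma^kH$ |
| The leaf $z$ | $\lambda H$ |
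| Any other tree node | at most $\gamma\lambda H$ |
| Follower holding action $b+1$ | $0$ |

Since $\gamma^k>\lambda$, a follower holding $b$ is selected whenever one exists. For $\eta>0$, action $b+1$ is its only available action that avoids tree $b$, so it switches to $b+1$. No transition enters a follower, so the other scores do not change. Thus all followers switch, and then $z$ is selected.

**Case 2: date $n$ is a move of a node $v$.** Set $\eta=0$. Then $u(v)=1$, and every other state has $u\le\gamma$. All amplitudes vanish at the targets of $v$. If $v$ has a later move, then $u_\ell(v)=0$. Its score is $1$, and it is selected.

Otherwise $v$ is a leaf, and date $n$ belongs to its last move. The target of that move ends at the leaf $z$ immediately to the left of $v$.

Consider any node $x$ that has $v$ as a target. In the list of $x$, the preceding move is non-final and its target ends at $z$. That move is dated in the same round as $n$. Its date exceeds $n$, because $x$ follows $v$ in post-order. Hence $x$ does not yet hold its move to $v$.

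The node $v$ is also not a root, since it is a leaf with a move. So $v$ is the only state with positive amplitude. Its score is at least $\lambda>0$, and it is selected.

**Completing a stage.** In both cases, the owner $v$ of date $n$ is selected. Take $\eta>0$. The one-step bracket in (4) is $u(v)>0$ for its current action. For a later action with staying probability $p$, it is $\gamma p\,u(v)$, because the other destination of that action cannot reach $v$. The next action in the list is thus the unique minimizer, and the run reaches stage $n+1$.

Every follower switches once per round. The run therefore has at least
$$\tfrac12S\cdot mMB=\Omega\big(SA\min\{S,A^k\}\big)$$
iterations. ∎

### A.5 Proof of Corollary 4.7

For $j\ge2$, the polynomial $x^j+x-1$ has no rational root. So Theorem 4.6 with $\ell=1$ covers every rational $\gamma$ except $1/2$.

Let $\gamma=1/2$, and suppose that a pivot from $\pi$ to $\pi'$ abandons action $b$ at $s$. Its score satisfies
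$$\Delta(s,b)+\gamma P_{s,b}e^\pi-e_1^\pi(s)\ge(1-\gamma)E^\pi=\gamma E^\pi .$$
Together with (1), this gives $e^{\pi'}(s)\le e_1^\pi(s)\le\Delta(s,b)$.

The next pivot at $s$ makes its error strictly smaller than $\Delta(s,b)$, and errors never increase. So $b$ is never adopted again, and there are at most $S(A-1)$ pivots. The linear lower bound of Appendix A.4 matches this up to a constant. ∎

### A.6 Proof of Theorem 4.8

**Upper bound.** Use (6) with $A=2$, $\lambda=1/H$ and $k=\lceil\log_\gamma\lambda\rceil\le H\ln H+1$. Then $\lambda-\gamma^{k+1}\ge H^{-2}$. Each state is selected at most $6H^42^{k+1}\le24H^42^{H\ln H}$ times.

**Construction.** We have $\ln(1/\gamma)\le1/(H-1)$ and $1-\gamma^3\le3/H$. The assumption on $D$ therefore gives
$$\gamma^{2D}>1-\gamma^3 .$$

Take two complete binary trees of depth $D$. Every node has a state called its *gate*. Every internal node also has a state called its *fork*. All transitions are deterministic.

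| State | Action of finite date leads to | Action of date $\infty$ leads to |
|---|---|---|
| Gate of a root | – | its fork |
| Gate of another internal node | its parent's gate | its fork |
| Gate of a leaf | – | its parent's gate |
| Fork | its left child's gate | its right child's gate |

Within a tree, order the finite dates recursively: gate, left subtree, fork, right subtree. Interleave the two trees so that consecutive dates alternate between them. There are $2(2^{D+1}-3)\ge2^D$ such dates.

The trees and the sink use at most $6\cdot2^D\le S/2$ states. Every other state is a follower, with one action of date $\infty$ to each root gate.

At stage $n$, every tree state holds its earliest action of date at least $n$. The followers point to the tree containing the owner $x$ of date $n$. We start at stage $1$.

**Scores in the trees.** Every state $y\ne x$ has $u(y)\le\gamma u(x)$. A tree state holding an action of date $\infty$ has no other available action, so its score is $0$. If $y$ holds a finite date, there are three cases.

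- *$y$ is a gate.* Its other action leads to its fork, then to the left child's gate, then back to $y$. All three actions have dates above $n$, so the score is $(1-\gamma^3)u(y)$.
- *$y$ is a fork whose gate points to it.* Its other action leads to the right child's gate, then to its own gate, then back to $y$. The score is again $(1-\gamma^3)u(y)$.
- *$y$ is a fork whose gate points upward.* Then $y\ne x$. Both of its actions reach that gate in two steps, using only dates above $n$. The score is $0$.

Thus $x$ has the unique largest score among the tree states, namely $(1-\gamma^3)u(x)$.

**Scores of the followers.** By the order of the dates, the gates and forks on the way from the root to $x$ all point toward $x$. This path has at most $2D-1$ steps. The other tree has amplitude zero. A follower pointing to the tree of $x$ therefore has score at least
$$\gamma^{2D}u(x)>(1-\gamma^3)u(x).$$

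So all followers switch to the other tree, after which their scores are zero. Then $x$ switches, and stage $n+1$ begins. The run has at least $2^D\cdot S/2$ pivots. ∎
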